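\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Accelerated Composite Gradient Methods for Nonconvex Problems\\ with Unbounded Domain: The Role of the Second Resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies accelerated composite gradient (ACG) methods that keep the momentum designed for convex problems, use no restart or safeguard, and are applied to a nonconvex problem $\min f+h$. The standard analyses of such methods require the convex function $h$ to have a bounded domain. We remove this requirement for the variant with two resolvent evaluations per iteration and a sufficiently small constant stepsize. Suppose that the initial level set is bounded and that $f$ has a Lipschitz third derivative around it. Then, for every closed convex $h$, the stationarity residuals are square summable, and the bounded-domain convergence rate holds with the diameter replaced by the initial distance to the solution set. For quadratic $f$, square summability needs no bounded level set. If $h$ is affine on no half-line, it needs only a Lipschitz gradient. The analogous statement for FISTA is false: on the single problem $\min y^4-14y^2+24|y|$, and for every stepsize, FISTA has trajectories that stay away from all stationary points.
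\end{abstract}

\section{Introduction}

This paper is concerned with the composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\inf\{\phi(z):=f(z)+h(z):z\in\R^n\},
\end{equation}
where $f$ is smooth and possibly nonconvex, and $h$ is proper, lower semicontinuous and convex.

An ACG method keeps a main iterate $y_k$ and an auxiliary iterate $x_k$. It obtains $y_{k+1}$ by a composite gradient step from a convex combination of the two. The FISTA rule \cite{BT} then computes $x_{k+1}$ by extrapolation, while the LLM rule of Lan, Lu and Monteiro \cite{LLM} computes it by a second resolvent evaluation of $h$. Both rules reduce to Nesterov's method \cite{Nes} when $h=0$, and both have the same guarantee when $f$ is convex.

For nonconvex $f$, the analysis of the LLM rule initiated by Ghadimi and Lan \cite{GL} produces residuals $v_i\in\nabla f(y_i)+\partial h(y_i)$ and an estimate of the form
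\begin{equation}\label{eq:GL}
\min_{i\le k}\|v_i\|^2=\cO\left(\frac{M^2d_0^2}{k^3}+\frac{mMD^2}{k}\right).
\end{equation}
Here $1/M$ is the stepsize, $m$ bounds the negative curvature of $f$, $d_0$ is the initial distance to the solution set, and $D$ is the diameter of $\dom h$. The average curvature method AC-ACG of Liang and Monteiro \cite{LM} is built on the same rule and also needs $D<\infty$. This excludes norm regularizers on $\R^n$ and conic constraints. Liang and Monteiro observe that such methods often work when $D=\infty$, and they ask for a complexity result in that case. They also ask whether one resolvent per iteration is enough, and whether the unaccelerated safeguard step of hybrid methods can be dropped \cite[Sections 3.2, 3.3 and 6]{LM}.

Our main result shows that the unmodified LLM rule needs no assumption on $h$ beyond closedness and convexity. If the initial level set is bounded, $f$ has a Lipschitz third derivative around it, and the constant stepsize is below a dimension-free threshold, then
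\[
\sum_{k\ge1}\|v_k\|^2\le17M(\phi(y_0)-\phi_*),
\]
and \eqref{eq:GL} holds with $d_0$ in place of $D$. A second result shows that a Lipschitz gradient suffices for square summability when $h$ is affine on no half-line.

The main difficulty is the nonsmooth term. Our third result shows that FISTA fails on one fixed quartic polynomial with an $\ell_1$ penalty, for every stepsize. Thus smoothness of $f$ and small steps do not by themselves make a composite accelerated method converge. The LLM rule converges because the monotonicity of $\partial h$ between the outputs of its two resolvents provides a damping term that FISTA lacks.

{\bf Related works.}
The usual way to avoid a bounded domain is to change the method. One can add an unaccelerated step \cite{GLZ,LiLin}, keep the momentum coefficient away from one \cite{DGB,WCP}, or use acceleration only inside a proximal point loop \cite{KMM}. For $h=0$, recent restart-free methods randomize the momentum \cite{Her} or control the velocity \cite{US}. Some of these methods have better complexity bounds than ours. Our subject is the behavior of the original iteration. The FISTA-type methods of \cite{LM2,LMS} use fewer resolvents than AC-ACG, but still assume a bounded domain.

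Several ideas in the proofs come from earlier work. The smooth part of our potential function is a modified energy in the sense of backward error analysis \cite{HLW}. It exploits the Hessian-driven damping \cite{AABR} that is implicit in Nesterov's method \cite{SDJS}. A trapezoidal estimate of lower order is used in \cite{MT}. Cycles are a standard source of counterexamples for first-order methods \cite{GDT}, and constructing an orbit from a prescribed symbol sequence follows \cite{AA}.

{\bf Definitions and notations.}
The norm $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form, and $B(z,R)$ is a closed ball. We write $\prox_{\lambda h}:=(I+\lambda\partial h)^{-1}$ and $\ell_f(u;z):=f(z)+\inner{\nabla f(z)}{u-z}$. A point $y$ is stationary if $0\in\nabla f(y)+\partial h(y)$. The symbol $\cO(\cdot)$ hides universal constants only.

{\bf Organization of the paper.}
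Section~\ref{sec:main} states the method and the results, and Section~\ref{sec:comp} relates them to other ACG variants. Sections~\ref{sec:p1}--\ref{sec:p3} prove the three theorems. Section~\ref{sec:end} discusses what remains open. The appendix proves a lemma needed for the counterexample.

\section{The LLM method and the main results}\label{sec:main}

This section describes the method and states our results. We always assume that
\begin{itemize}
\item[(H1)] $h:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, $f$ is differentiable on an open set containing $\dom h$, and $y_0\in\dom h$.
\end{itemize}
The method is the ACG framework of \cite[Section 3.1]{LM} with the LLM rule and a constant stepsize.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

LLM method

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Given $M>0$ and $y_0$, set $A_0=0$, $x_0=y_0$ and $k=0$;
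\item[1.] compute
\[
a_k=\frac{1+\sqrt{1+4MA_k}}{2M},\qquad A_{k+1}=A_k+a_k,\qquad \tx_k=\frac{A_ky_k+a_kx_k}{A_{k+1}};
\]
\item[2.] compute
\begin{align}
y_{k+1}&=\prox_{h/M}\left(\tx_k-\nabla f(\tx_k)/M\right),\label{eq:y}\\
x_{k+1}&=\prox_{a_kh}\left(x_k-a_k\nabla f(\tx_k)\right),\label{eq:x}\\
v_{k+1}&=M(\tx_k-y_{k+1})+\nabla f(y_{k+1})-\nabla f(\tx_k);\nonumber
\end{align}
\item[3.] increase $k$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

The points $x_k,y_k,\tx_k$ lie in $\dom h$, and $v_k\in\nabla f(y_k)+\partial h(y_k)$. Since $A_{k+1}=Ma_k^2$, the weights $\tau_k:=a_k/A_{k+1}=1/(Ma_k)$ do not depend on $M$. They decrease and satisfy
\begin{equation}\label{eq:tau}
\frac1{k+1}\le\tau_k\le\frac2{k+2}.
\end{equation}
FISTA replaces \eqref{eq:x} by $x_{k+1}=y_{k+1}+(A_k/a_k)(y_{k+1}-y_k)$. Equivalently, it performs \eqref{eq:y} with
\begin{equation}\label{eq:fista}
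\tx_k=y_k+\beta_k(y_k-y_{k-1}),\qquad \beta_0=0,\quad \beta_k=\tau_k(\tau_{k-1}^{-1}-1).
\end{equation}
Note that $\beta_k\in[0,1)$ and $\beta_k\to1$.

The main theorem uses two more conditions:
\begin{itemize}
\item[(H2)] $\{z:\phi(z)\le\phi(y_0)\}\subset B(y_0,R)$ for some $R>0$;
\item[(H3)] $f$ is $C^3$ on a neighborhood of $\Omega:=\overline{\dom h}\cap B(y_0,5R)$, and on $\Omega$ we have $\|\nabla^2f\|\le L_1$, $\|\nabla^3f\|\le L_2$, and $\nabla^3f$ is $L_3$-Lipschitz.
\end{itemize}
Under (H1)--(H3), problem \eqref{eq:prob} has optimal solutions. Let $d_0\le R$ be the distance from $y_0$ to the set of them, and let $m\in[0,L_1]$ satisfy $\nabla^2f\succeq-mI$ on $\Omega$.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that, if (H1)--(H3) hold and
\begin{equation}\label{eq:step}
M\ge C_0(L_1+L_2R+L_3R^2),
\end{equation}
then the LLM method satisfies the following statements:
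\begin{itemize}
\item[(a)] $\phi(y_k)\le\phi(y_0)$ and $\tx_k\in\Omega$ for all $k$, $y_{k+1}-y_k\to0$, and every accumulation point of $\{y_k\}$ is stationary;
\item[(b)] $\sum_{k\ge1}\|v_k\|^2\le17M(\phi(y_0)-\phi_*)$;
\item[(c)] for every $k\ge1$,
\[
\phi(y_k)-\phi_*+\frac1M\sum_{i>k}\|v_i\|^2=\cO\left(\frac{Md_0^2}{k^2}+md_0^2\right),
\]
and hence
\[
\min_{k<i\le2k}\|v_i\|^2=\cO\left(\frac{M^2d_0^2}{k^3}+\frac{mMd_0^2}{k}\right).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:quad}
If (H1) holds, $f$ is quadratic, $\phi_*>-\infty$ and $M\ge C_0\|\nabla^2f\|$, then statement (b) holds.
\end{corollary}

Three comments on these results follow. First, (H2) and (H3) hold for every $y_0\in\dom h$ whenever $f\in C^4(\R^n)$ and $\phi$ is coercive. Examples are $\ell_1$-penalized phase retrieval and regularized nonnegative matrix factorization.

Second, by (b), at most $17M(\phi(y_0)-\phi_*)/\hat\rho^2$ iterations of the entire run have $\|v_k\|>\hat\rho$. The exponent of $\hat\rho$ in Corollary~\ref{cor:quad} matches the lower bound of \cite{Bar} for deterministic first-order methods, which is proved with quadratic $f$.

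Third, no stepsize condition involving only $L_1,L_2,L_3$ can replace \eqref{eq:step}. Let $h$ be the indicator function of $[0,\infty)$, $y_0=0$ and $M=1$. For $f(y)=-y$, we have $y_{k+1}=\tx_k+1$. The gaps $l_k:=\tx_{k+1}-\tx_k$ satisfy $l_k=1+\beta_{k+1}l_{k-1}$, so they tend to infinity. Fix a smooth $\chi\ge0$ with support in $[1/3,2/3]$ and integral $2$, and redefine $f$ by
\[
f'(y)=-1+\sum_{k\ge k_0}\chi\big((y-\tx_k)/l_k\big).
\]
Then $\phi$ is coercive, and $L_1,L_2,L_3$ are arbitrarily small for large $k_0$. However, the iterates are unchanged and $v_k=-1$ for all $k$.

The next theorem assumes more about $h$ and less about $f$. It covers bounded domains, strictly convex functions, and functions of superlinear growth.

\begin{theorem}\label{thm:ray}
Assume (H1), that $\nabla f$ is Lipschitz on $\dom h$, and that $\{z:\phi(z)\le\phi(y_0)+1\}$ is bounded. If $h$ is not affine on any half-line contained in $\dom h$, then, for all sufficiently large $M$, the LLM method satisfies $\phi(y_k)\le\phi(y_0)+1$ for all $k$ and
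\[
\sum_{k\ge1}\|v_k\|^2\le11M(\phi(y_0)+1-\phi_*).
\]
\end{theorem}

The last theorem shows that no choice of stepsize makes Theorem~\ref{thm:main} true for FISTA.

\begin{theorem}\label{thm:fista}
Let $n=1$, $f(y)=y^4-14y^2$ and $h(y)=24|y|$. For every $M>0$, there are $c>0$ and uncountably many $y_0\in(0,1)$ for which FISTA satisfies
\[
c\le|y_k|\le1-c,\qquad|v_k|\ge c,\qquad|\tx_{k-1}|\le1\qquad\forall k\ge1,
\]
and each of the inequalities $y_k\ge1/2$ and $y_k\le-1/2$ holds infinitely often.
\end{theorem}

The stationary points of this problem are $0$, $\pm1$ and $\pm2$, because
\begin{equation}\label{eq:phiprime}
\phi'(y)=4(y-1)(y-2)(y+3)\qquad\forall y>0.
\end{equation}
They are finitely many, so Theorem~\ref{thm:main}(a) shows that, for all large $M$, the LLM method converges to one of them from every $y_0\in[-1,1]$.

\section{Comparison with other ACG variants}\label{sec:comp}

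This section records what the theorems imply for the methods reviewed in \cite[Section 3]{LM} and for the later AC-FISTA method.

\subsection{Pure variants}

AC-ACG uses the inverse stepsize $M_{k+1}=\max\{C_k^{avg}/\alpha,M_0\}$, where $C_k^{avg}$ is the mean of the observed curvatures $C_0,\ldots,C_k$ of \cite{LM}. It follows the LLM rule whenever $C_k\le0.9M_k$. Suppose that its floor $M_0$ satisfies \eqref{eq:step} and $M_0\ge L_1/\alpha$. By induction and Theorem~\ref{thm:main}(a), every observed curvature is at most $L_1$, and AC-ACG coincides with the LLM method for $M=M_0$. Hence AC-ACG terminates on unbounded domains under (H1)--(H3) when its input constant is large enough. In this regime the average never exceeds the floor. The AG method of \cite{GL} has the same two-resolvent form, with slightly different coefficients from those analyzed here.

AC-FISTA \cite{LM2} uses the FISTA rule in its good iterations, followed by a projection of $x_{k+1}$ onto a compact set. In Theorem~\ref{thm:fista}, $f$ is concave on $[-1,1]$. Thus all observed upper curvatures are negative, and neither backtracking nor averaging ever increases $M$. It follows that the projection cannot be omitted from the nonmonotone version of AC-FISTA.

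\subsection{Hybrid variants}

The nonmonotone method of \cite{LiLin} becomes FISTA when its safeguard step is deleted. The trajectories of Theorem~\ref{thm:fista} do not change if the indicator function of $[-2,2]$ is added to $h$. For this method, the question in \cite[Section 3.3]{LM} therefore has a negative answer, on one problem with bounded domain and for all stepsizes.

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

This section first derives the inequalities that come from the two resolvents, and then builds a potential function on them. For $k\ge0$, define
\begin{gather*}
p_k:=\tx_k-y_k=\tau_k(x_k-y_k),\qquad G_{k+1}:=\tx_k-y_{k+1},\qquad F_{k+1}:=\tau_k(x_k-x_{k+1}),\\
\xi_{k+1}:=G_{k+1}-\nabla f(\tx_k)/M,\qquad\zeta_{k+1}:=F_{k+1}-\nabla f(\tx_k)/M.
\end{gather*}
For $k\ge1$, relations \eqref{eq:y} and \eqref{eq:x} give
\[
M\xi_k\in\partial h(y_k),\qquad M\zeta_k\in\partial h(x_k),\qquad v_k=\nabla f(y_k)+M\xi_k.
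\]
Also for $k\ge1$, let
\[
\delta_k:=\zeta_k-\xi_k=F_k-G_k,\qquad b_k:=y_k-y_{k-1}-p_k,\qquad\sigma_k:=\frac{\tau_{k-1}}{\tau_k}-1+\tau_{k-1}\ge\tau_{k-1}.
\]
Since $x_1=y_1$, we have $p_1=\delta_1=0$ and $b_1=-G_1$.

When $k$ is fixed, we omit the subscript $k$ and write $+$ for $k+1$. The definitions give
\begin{equation}\label{eq:kin}
y_+-y=p-G_+=p_++b_+.
\end{equation}
They also give $\tau(x_+-y_+)=(1-\tau)(p-G_+)-\delta_+$. The left side equals $(\tau/\tau_+)p_+$, so
\begin{equation}\label{eq:b}
(1-\tau)b_+=\delta_++\sigma_+p_+.
\end{equation}
Finally, for $k\ge1$, set
\begin{equation}\label{eq:w}
w:=\frac{\nabla f(\tx_k)-\nabla f(\tx_{k-1})}{M}=(G_+-G)-(\xi_+-\xi)=(F_+-F)-(\zeta_+-\zeta).
\end{equation}

The first lemma needs only (H1). It applies the monotonicity of $\partial h$ to four pairs of iterates.

\begin{lemma}\label{lem:mono}
The following statements hold for every $k\ge1$:
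\begin{itemize}
\item[(a)] $\inner{\delta}{p}\ge0$, $\ \|\delta\|\le(1-\tau_{k-1})\|b\|$, $\ \sigma\|p\|\le\|b\|$, and $\inner bp\ge\inner\delta p+\sigma\|p\|^2$;
\item[(b)] $\frac12\inner{\xi_+-\xi}{p+G_+}\le\inner\delta p+\frac14\|b\|\|G_+\|$;
\item[(c)] $-\inner w{F_+}\le\frac12(\|G\|^2+\|b\|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The case $k=1$ is clear. For $k\ge2$, monotonicity at $(x,y)$ gives $\inner\delta p\ge0$. By \eqref{eq:b}, $(1-\tau_{k-1})b=\delta+\sigma p$, where $0<1-\tau_{k-1}<1$. The remaining claims follow by taking the squared norm of this identity and its inner product with $p$.

(b) Monotonicity at $(y_+,y)$ gives $\inner{\xi_+-\xi}{p-G_+}\ge0$. If $k=1$, then $p=0$ and the left side of (b) is nonpositive. If $k\ge2$, then $\tau\le1/2$ by \eqref{eq:tau}. Let
\[
q:=\tau(x-y_+)=(1-\tau)p+\tau G_+=\tfrac12(p+G_+)+(\tfrac12-\tau)(p-G_+).
\]
Monotonicity at $(x,y_+)$ gives $\inner{\zeta-\xi_+}q\ge0$. Therefore
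\[
\tfrac12\inner{\xi_+-\xi}{p+G_+}\le\inner{\xi_+-\xi}q\le\inner\delta q=(1-\tau)\inner\delta p+\tau\inner\delta{G_+}.
\]
Now use (a) and $\tau(1-\tau_{k-1})\le\tau(1-\tau)\le1/4$.

(c) Monotonicity at $(x_+,x)$ gives $\inner{\zeta_+-\zeta}{F_+}\le0$. By \eqref{eq:w},
\[
-\inner w{F_+}\le\inner{F-F_+}{F_+}\le\tfrac14\|F\|^2.
\]
The claim follows from $F=G+\delta$ and $\|\delta\|\le\|b\|$.
\end{proof}

For the rest of this section, replace $f$ and $h$ by $f(y_0+R\,\cdot)/(MR^2)$ and $h(y_0+R\,\cdot)/(MR^2)$. The method and the theorem are invariant under this change. We may thus assume that
\[
M=R=1,\qquad y_0=0,\qquad L_1,L_2,L_3\le\eps:=1/C_0.
\]
The universal constant $\eps$ is taken small enough for the finitely many requirements below. The constants hidden in $\cO(\cdot)$ do not depend on it.

For $k\ge1$, let $r_k:=(\|G_k\|^2+\|b_k\|^2)^{1/2}$ and $S_k:=\|p_k\|^2+r_k^2$. Define the potential $E_k$ by
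\begin{align*}
J(z,u)&:=f(z)+\tfrac12\inner{\nabla f(z)}u+\tfrac1{12}\nabla^2f(z)[u,u],\\
P_k&:=J(y_k,p_k)+h(y_k)+\tfrac12\inner{\xi_k}{p_k}+\tfrac12\|p_k\|^2,\\
V_k&:=\|p_k\|^2\inner{y_k}{p_k},\\
E_k&:=P_k+\inner{\delta_k}{p_k}+\tfrac12\|G_k\|^2+\tfrac14\|b_k\|^2-\sqrt\eps\,V_k.
\end{align*}
The term $\inner{\delta_k}{p_k}$ pays for the jumps of the subgradient $\xi_k$, through Lemma~\ref{lem:mono}(b). The function $J$ reduces the error caused by the curvature of $f$ to order $\|p_k\|^4$, and $V_k$ absorbs that error.

Call an index $k\ge1$ \emph{regular} if $\|y_k\|\le1$ and $S_k\le5$. We will show that every index is regular.

\begin{lemma}\label{lem:bounds}
If $k$ is regular, then $\tx_{k-1},y,\tx_k,y_+\in\Omega$, $\|p_+\|\le4$, $\|b_+\|\le4$ and $\|G_+\|\le7$. Moreover, for $i\in\{k,k+1\}$,
\begin{equation}\label{eq:sandwich}
\|v_i\|\le(1+\eps)\|G_i\|,\qquad\tfrac15S_i\le E_i-\phi(y_i)\le2S_i.
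\end{equation}
\end{lemma}
\begin{proof}
The points $\tx_{k-1}=y+G$ and $\tx_k=y+p$ have norm at most $1+\sqrt5$, so they lie in $\Omega$. Since $\prox_h$ is nonexpansive,
\[
\|y_+-y\|\le(1+\eps)\|p-G\|\le(1+\eps)\sqrt{10}\le4.
\]
Hence $y_+\in\Omega$. The bounds on $p_+,b_+,G_+$ follow from \eqref{eq:kin} and $\inner{b_+}{p_+}\ge0$. The bound on $v_i$ follows from its definition. Finally,
\[
E_i-\phi(y_i)=\tfrac12\inner{v_i}{p_i}+\inner{\delta_i}{p_i}+\tfrac12\|p_i\|^2+\tfrac12\|G_i\|^2+\tfrac14\|b_i\|^2+\cO(\sqrt\eps\|p_i\|^2).
\]
The first term has absolute value at most $\frac{1+\eps}4(\|G_i\|^2+\|p_i\|^2)$. The second lies between $0$ and $\frac12(\|b_i\|^2+\|p_i\|^2)$. This gives \eqref{eq:sandwich}.
\end{proof}

The next lemma contains all uses of the higher derivatives of $f$.

\begin{lemma}\label{lem:taylor}
Let $k$ be regular, and set $g:=\nabla f(\tx_k)$ and $\mathcal N:=r^2+r_+^2+\sigma_+\|p_+\|^2+\|p\|^4$. Then
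\[
J(y_+,p_+)-J(y,p)=\inner g{\tfrac12(p+p_+)-G_+}-\tfrac12\inner w{G_+}-\tfrac16\inner w{F_+}+\cO(\eps\mathcal N).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bounds}, the quantities $\|p\|,\|p_+\|,r,r_+$ are $\cO(1)$, and all segments used below lie in $\Omega$. Every cubic polynomial $\varphi$ satisfies
\[
\varphi(1)-\varphi(0)+\tfrac12\big(\varphi'(1)-\varphi'(0)\big)+\tfrac1{12}\big(\varphi''(1)-\varphi''(0)\big)=\varphi'(1).
\]
The third derivative of $t\mapsto f(y+tp)$ is $\eps\|p\|^4$-Lipschitz on $[0,1]$. Comparing this function with its cubic Taylor polynomial gives
\begin{equation}\label{eq:trap}
J(\tx_k,p)-J(y,p)=\inner gp+\cO(\eps\|p\|^4).
\end{equation}
Let $H:=\nabla^2f(\tx_k)$ and $e:=p-p_+=G_++b_+$. Expansions at $\tx_k=y_++G_+$ give
\begin{align*}
f(y_+)-f(\tx_k)&=-\inner g{G_+}+\cO(\eps r_+^2),\\
\inner{\nabla f(y_+)}{p_+}-\inner gp&=-\inner ge-\inner{Hp}{G_+}+\cO(\eps r_+^2),\\
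\nabla^2f(y_+)[p_+,p_+]-H[p,p]&=-2\inner{Hp}e+\cO\big(\eps(r_+^2+r_+\|p\|^2)\big).
\end{align*}
Also, $w=\nabla f(y+p)-\nabla f(y+G)=Hp+\cO(\eps(\|p\|^2+r))$. Add the three expansions, with weights $1,\frac12,\frac1{12}$, to \eqref{eq:trap}. This proves the claimed formula with $\inner we$ in place of $\inner w{F_+}$.

It remains to bound $\inner w{e-F_+}$. By \eqref{eq:b},
\[
e-F_+=b_+-\delta_+=\tau b_++\sigma_+p_+.
\]
Lemma~\ref{lem:mono}(a) and $\tau\le\sigma_+$ then give
\[
\|e-F_+\|\le2\|b_+\|,\qquad\|p_+\|\|e-F_+\|\le\|b_+\|^2+\sigma_+\|p_+\|^2.
\]
Since $\|w\|\le\eps(\|p_+\|+\|e\|+\|G\|)$, we obtain $\inner w{e-F_+}=\cO(\eps\mathcal N)$.
\end{proof}

Lemmas~\ref{lem:mono} and \ref{lem:taylor} combine into a descent inequality.

\begin{lemma}\label{lem:descent}
If $k$ is regular, then
\[
E_{k+1}\le E_k-\tfrac1{16}r_{k+1}^2-\tfrac14\sqrt\eps\,\|p_k\|^4.
\]
\end{lemma}
\begin{proof}
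The subgradient inequality $h(y_+)-h(y)\le\inner{\xi_+}{p-G_+}$ gives
\[
h(y_+)-h(y)+\tfrac12\inner{\xi_+}{p_+}-\tfrac12\inner\xi p\le\inner{\xi_+}{\tfrac12(p+p_+)-G_+}+\tfrac12\inner{\xi_+-\xi}p.
\]
By \eqref{eq:kin}, $\frac12\|p_+\|^2-\frac12\|p\|^2=-\frac12\inner{G_++b_+}{p+p_+}$. Adding these two relations to Lemma~\ref{lem:taylor} and using $g+\xi_+=G_+$, we get
\[
P_+-P\le-\|G_+\|^2-\tfrac12\inner{b_+}{p+p_+}+\tfrac12\inner{\xi_+-\xi}p-\tfrac12\inner w{G_+}-\tfrac16\inner w{F_+}+\cO(\eps\mathcal N).
\]
Relations \eqref{eq:kin} and \eqref{eq:w} imply
\begin{align*}
-\tfrac12\inner{b_+}{p+p_+}&=-\inner{b_+}{p_+}-\tfrac12\|b_+\|^2-\tfrac12\inner{b_+}{G_+},\\
-\tfrac12\inner w{G_+}&\le\tfrac14\|G\|^2-\tfrac14\|G_+\|^2+\tfrac12\inner{\xi_+-\xi}{G_+}.
\end{align*}
We substitute these, and apply Lemma~\ref{lem:mono}(a) at $k+1$ and Lemma~\ref{lem:mono}(b),(c) at $k$. The result is
\begin{align*}
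P_++\inner{\delta_+}{p_+}-P-\inner\delta p\le{}&-\sigma_+\|p_+\|^2-\tfrac54\|G_+\|^2-\tfrac12\|b_+\|^2+\tfrac13\|G\|^2+\tfrac1{12}\|b\|^2\\
&+\tfrac12\|b_+\|\|G_+\|+\tfrac14\|b\|\|G_+\|+\cO(\eps\mathcal N).
\end{align*}
The two products are at most $\frac16\|b_+\|^2+\frac38\|G_+\|^2$ and $\frac1{12}\|b\|^2+\frac3{16}\|G_+\|^2$, respectively. Hence
\begin{align*}
E_+-E\le{}&-\tfrac3{16}\|G_+\|^2-\tfrac1{12}\|b_+\|^2-\tfrac16\|G\|^2-\tfrac1{12}\|b\|^2\\
&-\sigma_+\|p_+\|^2-\sqrt\eps\,(V_+-V)+\cO(\eps\mathcal N).
\end{align*}
Finally, $\|p\|^2\inner{y+p}p-V=\|p\|^4$, and $(y_+,p_+)$ differs from $(y+p,p)$ by $\cO(r_+)$. All these vectors are $\cO(1)$, so
\[
V_+-V=\|p\|^4+\cO(r_+\|p\|^2+r_+^2)\ge\tfrac12\|p\|^4-\cO(r_+^2).
\]
Consequently,
\[
E_+-E\le-\tfrac1{12}(r^2+r_+^2)-\sigma_+\|p_+\|^2-\tfrac12\sqrt\eps\,\|p\|^4+\cO(\sqrt\eps\,r_+^2+\eps\mathcal N).
\]
By the definition of $\mathcal N$, this proves the lemma for small $\eps$.
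\end{proof}

The following lemma closes the induction.

\begin{lemma}\label{lem:regular}
We have $E_1\le\phi(y_0)-\frac1{16}\|G_1\|^2$, and every $k\ge1$ is regular.
\end{lemma}
\begin{proof}
Note that $\nabla f(0)+\xi_1=G_1=-y_1$. For $t\in[0,1]$ with $\|ty_1\|\le5$, convexity of $h$ and (H3) give
\[
\phi(ty_1)\le\phi(0)-(t-\eps t^2/2)\|y_1\|^2\le\phi(0).
\]
By (H2), $\|ty_1\|\le1$ for all such $t$, which forces $\|y_1\|\le1$. As $S_1=2\|y_1\|^2$, the index $1$ is regular. The first claim follows from the case $t=1$ and the identity $E_1=\phi(y_1)+\frac34\|y_1\|^2$.

Let $x_*$ be an optimal solution, so that $\|x_*\|\le1$. Linearizing $f$ at $0$ and $h$ at $y_1$ gives $\phi(y_1)-\phi_*\le\inner{G_1}{y_1-x_*}+\eps$. Thus
\[
E_1-\phi_*\le\|y_1\|-\tfrac14\|y_1\|^2+\eps\le1.
\]
If $1,\ldots,k$ are regular, Lemma~\ref{lem:descent} and \eqref{eq:sandwich} yield
\[
\phi(y_{k+1})+\tfrac15S_{k+1}\le E_{k+1}\le E_1\le\min\{\phi(y_0),\phi_*+1\}.
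\]
Hence $\|y_{k+1}\|\le1$ by (H2), and $S_{k+1}\le5$.
\end{proof}

For statement (c), we use the usual ACG potential during the first $\cO(1/\sqrt m)$ iterations, and the monotonicity of $E_k$ afterwards.

\begin{lemma}\label{lem:rate}
For every $k\ge1$, $E_k-\phi_*=\cO(d_0^2/k^2+md_0^2)$.
\end{lemma}
\begin{proof}
Let $x_*$ be an optimal solution with $\|x_*\|=d_0$, and let
\[
\eta_i:=A_i(\phi(y_i)-\phi_*)+\tfrac12\|x_i-x_*\|^2,\qquad\rho_i:=\max_{j\le i}\max\{\|x_j-x_*\|,\|y_j-x_*\|\}.
\]
We first repeat the computation in \cite[Lemma 4.2]{LM}. Put $\gamma:=\ell_f(\cdot;\tx_i)+h$ and $\hat y:=(A_iy_i+a_ix_{i+1})/A_{i+1}$. The optimality of $x_{i+1}$, the convexity of $\gamma$ and the optimality of $y_{i+1}$ give
\begin{align*}
A_i\gamma(y_i)+a_i\gamma(x_*)+\tfrac12\|x_*-x_i\|^2-\tfrac12\|x_*-x_{i+1}\|^2
&\ge A_{i+1}\big[\gamma(\hat y)+\tfrac12\|\hat y-\tx_i\|^2\big]\\
&\ge A_{i+1}\big[\gamma(y_{i+1})+\tfrac12\|G_{i+1}\|^2\big].
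\end{align*}
The points $y_i,y_{i+1},\tx_i,x_*$ lie in $\Omega$. The curvature bounds, together with $A_i\tau_i^2\le1\le a_i$, therefore imply
\begin{equation}\label{eq:eta}
\eta_{i+1}+\tfrac13A_{i+1}\|G_{i+1}\|^2\le\eta_i+\tfrac m2\big(A_i\|p_i\|^2+a_i\|x_*-\tx_i\|^2\big)\le\eta_i+\tfrac52ma_i\rho_i^2.
\end{equation}
Moreover, $x_*=\prox_h(x_*-\nabla f(x_*))$, and $I-\nabla f$ is $(1+m)$-Lipschitz on $\Omega$. Hence
\begin{equation}\label{eq:ydist}
\|y_{i+1}-x_*\|\le(1+m)\rho_i.
\end{equation}

Let $N$ be the largest integer with $N\le k$ and $mN^2\le1/25$. Since $m\le\eps$, we have $N\ge1$ and $1/N^2\le1/k^2+100m$. We claim that $\rho_i\le2(1+m)^id_0$ for $i\le N$; note that this bound implies $\rho_i^2\le5d_0^2$. The claim holds for $i=0$. If it holds for some $i<N$, then summing \eqref{eq:eta} and using $A_{i+1}\le N^2$ gives
\[
\eta_{i+1}+\tfrac13A_{i+1}\|G_{i+1}\|^2\le\tfrac12d_0^2+\tfrac1{10}\rho_i^2\le d_0^2.
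\]
Together with \eqref{eq:ydist}, this proves the claim for $i+1$.

Since $A_N\ge N^2/4$, the last display shows that $\phi(y_N)-\phi_*$ and $\|G_N\|^2$ are $\cO(d_0^2/N^2)$. By \eqref{eq:tau}, the vectors $p_{N-1}$, $p_N$ and $b_N=p_{N-1}-p_N-G_N$ are $\cO(d_0/N)$. Thus $E_N-\phi_*=\cO(d_0^2/N^2)$ by \eqref{eq:sandwich}. The lemma follows from $E_k\le E_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas~\ref{lem:bounds}, \ref{lem:descent} and \ref{lem:regular}, we have $\tx_k\in\Omega$ and $\phi_*\le\phi(y_k)\le E_k\le\phi(y_0)$ for all $k\ge1$. Summing the inequality of Lemma~\ref{lem:descent} gives
\[
\sum_{i>k}\|G_i\|^2\le16(E_k-\phi_*),\qquad\sum_{i\ge1}\|G_i\|^2\le16(\phi(y_0)-\phi_*),\qquad\sum_{i\ge1}\|p_i\|^4<\infty.
\]
Statements (b) and (c) follow from \eqref{eq:sandwich} and Lemma~\ref{lem:rate}. Also, $y_{k+1}-y_k=p_k-G_{k+1}\to0$. Since $v_k\to0$ and the graph of $\partial h$ is closed, every accumulation point is stationary.
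\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quad}]
Fix $N$, and add to $h$ the indicator function of a ball containing $x_i$ and $y_i$ for all $i\le N$. The first $N$ iterations do not change, and the optimal value does not decrease. The new problem satisfies (H2) and (H3) with $L_2=L_3=0$. Apply Theorem~\ref{thm:main}(b) and let $N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:ray}}\label{sec:p2}

This section uses the notation preceding Lemma~\ref{lem:mono}, without rescaling. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $\dom h$, and let $\Delta:=\phi(y_0)+1-\phi_*$. This number is finite because $f$ and $h$ are bounded below on bounded subsets of $\dom h$. The set
\[
K:=\{(y,\xi):\phi(y)\le\phi(y_0)+1,\ \xi\in\partial h(y),\ \|\nabla f(y)+\xi\|\le4\sqrt{L\Delta}\}
\]
is bounded and does not depend on $M$.

\begin{lemma}\label{lem:ray}
There are $\mu,\varrho>0$ such that $\inner{\zeta-\xi}{x-y}\ge\mu\|x-y\|$ whenever $(y,\xi)\in K$, $\zeta\in\partial h(x)$ and $\|x-y\|\ge\varrho$.
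\end{lemma}
\begin{proof}
Otherwise, there are $(y^j,\xi^j)\in K$ and $\zeta^j\in\partial h(x^j)$ with $\|x^j-y^j\|\to\infty$ and $\inner{\zeta^j-\xi^j}{u^j}\to0$, where $u^j:=(x^j-y^j)/\|x^j-y^j\|$. We may assume that $(y^j,\xi^j,u^j)\to(y,\xi,u)$, and then $\xi\in\partial h(y)$. For fixed $t\ge0$ and large $j$, convexity gives
\[
h(y^j+tu^j)\le h(y^j)+t\inner{\zeta^j}{u^j}\le h(y)+\inner{\xi^j}{y^j-y}+t\inner{\zeta^j}{u^j}.
\]
By lower semicontinuity, $h(y+tu)\le h(y)+t\inner\xi u$. The reverse inequality holds because $\xi\in\partial h(y)$. Thus $h$ is affine on a half-line, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ray}]
Let $\eps_k:=\max\{L/2-M\tau_k,0\}\,\tau_k^2\varrho^2$. By dominated convergence, $\sum_k\eps_k\to0$ as $M\to\infty$. Take $M\ge\max\{3L,L^2\Delta/\mu^2\}$ so large that $\sum_k\eps_k\le1$.

Put $y_{-1}:=y_0$ and $H_k:=\phi(y_k)+\frac M2\|y_k-y_{k-1}\|^2$. Linearizing $f$ at $\tx_k$ and $h$ at $y_+$ gives
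\[
\phi(y_+)-\phi(y)\le M\inner{G_+}{y_+-y}+\tfrac L2(\|G_+\|^2+\|p\|^2).
\]
By \eqref{eq:kin}, $2\inner{G_+}{y_+-y}=\|p\|^2-\|y_+-y\|^2-\|G_+\|^2$. For $k\ge1$, Lemma~\ref{lem:mono}(a) gives
\[
\|y_k-y_{k-1}\|^2=\|p+b\|^2\ge\|p\|^2+2\inner\delta p+2\tau\|p\|^2.
\]
Therefore
\begin{equation}\label{eq:H}
H_{k+1}\le H_k-\tfrac M3\|G_{k+1}\|^2+\pi_k,
\end{equation}
where $\pi_0:=0$ and $\pi_k:=(L/2-M\tau_k)\|p_k\|^2-M\inner{\delta_k}{p_k}$ for $k\ge1$.

Suppose that $k\ge1$ and $H_k\le\phi(y_0)+1$, so that $\|p_k\|^2\le2\Delta/M$. If $M^2\|G_k\|^2\ge6L\Delta$, then $\pi_k\le L\Delta/M\le\frac M6\|G_k\|^2$. Otherwise, the bound $\|v_k\|\le\frac43M\|G_k\|$ shows that $(y_k,M\xi_k)\in K$, and there are two cases. If $\|x_k-y_k\|\ge\varrho$, Lemma~\ref{lem:ray} gives
\[
M\inner{\delta_k}{p_k}\ge\mu\|p_k\|\ge\tfrac L2\|p_k\|^2,
\]
so $\pi_k\le0$. If $\|x_k-y_k\|<\varrho$, then $\pi_k\le\eps_k$.

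In every case, $\pi_k\le\frac M6\|G_k\|^2+\eps_k$. Induction based on \eqref{eq:H} now yields
\[
H_k+\frac M6\sum_{i=1}^k\|G_i\|^2\le\phi(y_0)+1\qquad\forall k\ge0.
\]
The theorem follows from $\|v_i\|\le\frac43M\|G_i\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:fista}}\label{sec:p3}

This section prescribes the signs of the FISTA iterates in advance. It solves the resulting equations, and then verifies that the solution has the prescribed signs.

Let $s:=1/M$ and $T(x):=x-sf'(x)=x+s(28x-4x^3)$. On $[-1,1]$, the map $T$ is odd and $1+16s\le T'\le1+28s$. Also, $T(1)=1+24s$. Let
\[
U:[-1-24s,1+24s]\to[-1,1]
\]
be its inverse. Given signs $\theta_k\in\{-1,1\}$, consider the system
\begin{equation}\label{eq:sys}
y_k=\frac{\beta_ky_{k-1}+U(y_{k+1}+24s\theta_{k+1})}{1+\beta_k}
\end{equation}
for sequences with values in $[-1,1]$. In the \emph{one-sided} system, $k\ge0$ and $\beta_k$ is given by \eqref{eq:fista}. In the \emph{two-sided} system, $k\in\mathbb Z$ and $\beta_k=1$.

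In either case, the right side of \eqref{eq:sys} maps such sequences to such sequences. It is a contraction in the supremum norm, with factor at most $\frac12(1+(1+16s)^{-1})$. Hence each system has a unique solution. For constant signs $\theta_k\equiv\theta$, the solution is $y_k\equiv\theta$. The next lemma, proved in the appendix, treats a single sign change.

\begin{lemma}\label{lem:switch}
If $\theta_k=1$ for $k\le0$ and $\theta_k=-1$ for $k\ge1$, then the solution of the two-sided system satisfies $\theta_ky_k>0$ for all $k\in\mathbb Z$.
\end{lemma}

A \emph{block} of $\{\theta_k\}_{k\ge1}$ is a maximal run of equal signs.

\begin{lemma}\label{lem:blocks}
There is an integer $N$ with the following property. If $\theta_1=1$ and all blocks have finite length at least $N$, then the solution of the one-sided system satisfies $\theta_ky_k\ge1/N$ for all $k\ge1$, and $\theta_ky_k\ge1/2$ at the middle index of each block (rounded down).
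\end{lemma}
\begin{proof}
Suppose that the first inequality fails for arbitrarily large $N$, for some admissible signs and some index $k_N$. Passing to a subsequence, we may assume that either $k_N$ is constant or $k_N\to\infty$.

In the first case, a pointwise limit of the solutions solves the one-sided system with $\theta_k\equiv1$. It is therefore identically $1$, a contradiction.

In the second case, shift $k_N$ to $0$ and take a pointwise limit of the signs and the solutions. Since $\beta_k\to1$, the limit solves the two-sided system. It has at most one sign change and satisfies $\theta_0y_0\le0$. This is impossible for constant signs. For one sign change it contradicts Lemma~\ref{lem:switch}, because the two-sided system is invariant under shifts and under $(y,\theta)\mapsto(-y,-\theta)$.

If the second inequality fails for arbitrarily large $N$, the same argument produces a two-sided solution with constant signs and $\theta_0y_0\le1/2$. This is also impossible.
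\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fista}]
Take $N$ from Lemma~\ref{lem:blocks}. Take any signs with $\theta_1=1$ whose blocks have length $N$ or $N+1$, and let $\{y_k\}$ solve the one-sided system. By \eqref{eq:sys}, the points $\tx_k$ in \eqref{eq:fista} lie in $[-1,1]$ and satisfy
\[
\tx_k-sf'(\tx_k)=y_{k+1}+24s\theta_{k+1}.
\]
Since $\theta_{k+1}$ is the sign of $y_{k+1}$, this is the optimality condition for \eqref{eq:y}. Thus $\{y_k\}$ is the FISTA trajectory starting at $y_0=U(y_1+24s)>0$. Different sign sequences give different trajectories, and hence there are uncountably many such initial points.

Relation \eqref{eq:sys} and the bound $T'\le1+28s$ give
\[
1-y_k\ge\frac{1-y_{k+1}}{2+56s},\qquad1+y_k\ge\frac{1+y_{k+1}}{2+56s}.
\]
Both signs occur among $y_{k+1},\ldots,y_{k+N+2}$. Hence $1-|y_k|\ge(2+56s)^{-N-2}$ for all $k\ge0$. For $k\ge1$ we have $y_k\ne0$, so $v_k=\phi'(y_k)$. The theorem now follows from \eqref{eq:phiprime} and Lemma~\ref{lem:blocks}.
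\end{proof}

\section{Concluding remarks}\label{sec:end}

This paper shows that the two-resolvent ACG method reaches stationary points of nonconvex composite problems without a bounded domain or a safeguard step. Under (H1)--(H3) and \eqref{eq:step}, it keeps the rate known for bounded domains. FISTA, which is the same method when $h=0$, has no such guarantee for any stepsize.

Three questions remain. First, we have not optimized $C_0$. Its best value is of particular interest for quadratic $f$, where \eqref{eq:step} does not involve $R$. Second, our analysis covers AC-ACG only when its curvature estimate stays at the floor. Stepsizes that are actually governed by the average curvature remain to be analyzed on unbounded domains. Third, we do not claim that the initial points in Theorem~\ref{thm:fista} form a set of positive measure. We do not know whether this can happen for all small stepsizes with a fixed polynomial $f$ and an $\ell_1$ penalty.

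\appendix
\section{Proof of Lemma \ref{lem:switch}}

The signs are nonincreasing, so the contraction in \eqref{eq:sys} preserves nonincreasing sequences. Hence the solution $\{y_k\}$ is nonincreasing. Its limits at $-\infty$ and $+\infty$ solve the systems with constant signs, so they equal $1$ and $-1$, respectively. It suffices to show that $y_0>0>y_1$.

For $u\in[0,2]$, define
\[
Q(u):=U(1-u+24s)-(1-u),\qquad\Phi(u):=\int_0^uQ(t)\,dt,\qquad W:=\sqrt{2\Phi}.
\]
Then $Q(0)=0$, $0<Q'<1$ and $WW'=Q$. Since $T'$ is strictly decreasing on $[0,1]$, $Q'$ is strictly increasing on $[0,1]$. The identity $Q(u)^2=2\int_0^uQQ'$ now gives $Q^2<W^2$ on $(0,2]$ and $Q^2<Q'W^2$ on $(0,1]$. As $W'(0)=\sqrt{Q'(0)}$ and $W''=(Q'W^2-Q^2)/W^3$, we conclude that
\begin{equation}\label{eq:W}
0<W'<1\text{ on }[0,2],\qquad W\text{ is strictly convex on }[0,1].
\end{equation}

Put $u_k:=1-y_k$, $z_k:=1+y_k$ and $q_k:=y_{k-1}-y_k\ge0$. Because $U$ is odd, the two-sided system reads
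\begin{equation}\label{eq:q}
q_k-q_{k-1}=Q(u_k)\quad(k\le0),\qquad q_{k-1}-q_k=Q(z_k)\quad(k\ge1).
\end{equation}
Moreover, $u_k,q_k\to0$ as $k\to-\infty$, and $z_k,q_k\to0$ as $k\to\infty$.

\medskip\noindent\emph{Step 1: $y_0>0$.}
Suppose instead that $y_0\le0$, so that $u_0\ge1\ge z_0$. Let $\bar W(u):=W(\min\{u,1\})$. If $q_k<\bar W(u_k)$ for some $k\le0$, then, with $\bar u:=\min\{u_k,1\}$,
\[
\bar W(u_k)-\bar W(u_{k-1})\le W'(\bar u)q_k\le Q(\bar u)\le Q(u_k)=q_k-q_{k-1}.
\]
Hence $\bar W(u_{k-1})-q_{k-1}\ge\bar W(u_k)-q_k>0$. Iterating this contradicts the limits at $-\infty$. Thus $q_0\ge\bar W(u_0)=W(1)$, and consequently
\[
q_1=q_0-Q(z_1)\ge W(1)-Q(1)>0.
\]

For $k\ge0$, let $e_k:=q_k-W(z_k)$, so that $e_0\ge0$. By \eqref{eq:W}, \eqref{eq:q} and $z_k\le1$,
\[
e_k=q_{k+1}+Q(z_{k+1})-W(z_{k+1}+q_{k+1})\le\big(1-W'(z_{k+1})\big)e_{k+1}.
\]
The inequality is strict for $k=0$, since $q_1>0$. It follows that $0<e_1\le e_2\le\cdots$, which contradicts $e_k\to0$.

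\medskip\noindent\emph{Step 2: $y_1<0$.}
For $k\le-1$, relation \eqref{eq:q} and the convexity of $\Phi$ give
\[
q_k^2-q_{k-1}^2=Q(u_k)(q_k+q_{k-1})\le2Q(u_k)q_{k+1}\le2\big(\Phi(u_{k+1})-\Phi(u_k)\big).
\]
For $k=0$, they give
\[
q_0^2-q_{-1}^2=Q(u_0)\big(2q_1+2Q(z_1)-Q(u_0)\big)\le2\big(\Phi(u_1)-\Phi(u_0)\big)+Q(z_1)^2.
\]
Summing over $k\le0$ yields $q_0^2\le2\Phi(u_1)+Q(z_1)^2$.

For $k\ge1$, we have $q_k\ge q_{k+1}$, and so
\[
q_{k-1}^2-q_k^2=2Q(z_k)q_k+Q(z_k)^2\ge2\big(\Phi(z_k)-\Phi(z_{k+1})\big)+Q(z_k)^2.
\]
This inequality is strict whenever $q_{k+1}>0$. If $z_1=0$, then $y_1=-1$ and we are done. Otherwise $q_{k+1}>0$ for some $k\ge1$, and summing over $k\ge1$ yields $q_0^2>2\Phi(z_1)+Q(z_1)^2$. Therefore $\Phi(z_1)<\Phi(u_1)$. This means that $1+y_1<1-y_1$, and hence $y_1<0$. \qed

\end{document}
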